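# Hierarchical Linear Quadratic Regulators without Mean-Field Sharing Have a Discrete Series and a Dense Set of Gap Exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hierarchical actor-critic methods find the optimal policy of a partially exchangeable linear quadratic regulator (LQR) when every agent observes the mean state of every subpopulation. We study how close to this optimum any policy can come when agents observe only their own states. Consider $L$ subpopulations of $n$ agents each. If the mean-field dynamics under the optimal local gains are power bounded, the least gap in total cost is either infinite or of exact order $n^{\ell/(2\ell+2)}$. Here $\ell\le L$ is an explicit integer that measures how far information must be relayed through the plant. For arbitrary systems, the only exponents below $3/8$ are $0$, $1/4$ and $1/3$. In contrast, every rational number in $[1/2,1)$ is the exact exponent of some system. The lower bounds hold for all nonlinear, asymmetric and randomized policies, and periodic linear policies attain the stated orders.

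**Keywords:** linear quadratic regulator, partial exchangeability, mean-field sharing, decentralized control, lower bounds

## 1 Introduction

Large cooperative control problems become tractable when agents are interchangeable. Luo, Yang, Wang and Kolar (2019) exploit this for an LQR whose agents form $L$ exchangeable subpopulations. They split it into $L+1$ problems whose dimensions do not depend on the number of agents. Their hierarchical natural actor-critic then drives the optimality gap in the total cost to zero at a linear rate.

The learned policy requires *mean-field sharing*: at every step, each agent must know the mean state of every subpopulation. We ask how much of the guarantee can survive without this assumption. Several subpopulations create a difficulty that a homogeneous population does not have. The agents who can see a drift need not be those who can correct it, so information has to travel through the plant, from one subpopulation to the next.

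Let $\Delta_n$ be the least optimality gap when each subpopulation has $n$ agents and every agent sees only its own state. We prove three results about it.

1. We determine the order of $\Delta_n$ for every system whose mean-field dynamics under the optimal local gains are power bounded. The finite exponents form the series $0,\frac14,\frac13,\frac38,\frac25,\dots$, indexed by an invariant that we call the *relay depth*.
2. No system, power bounded or not, has any other rate below $n^{3/8}$.
3. From the limit $1/2$ of the series onward, every rational exponent below $1$ occurs.

The lower bounds allow the agents to know the model. They therefore apply to any local policy that a learning algorithm could return.

### 1.1 Related Work

Arabneydi and Mahajan (2016) introduced the partially exchangeable LQR, solved it under mean-field sharing, and gave approximately optimal policies when only some means are shared. Asymptotic optimality of decentralized mean-field policies is established by Huang, Caines and Malhamé (2012), and for heterogeneous clusters by Liang, Wang and Zhang (2022). On a finite horizon, Huang and Yang (2021) bound the total gap by a constant. Jackson and Lacker (2023) and Bayraktar and Kara (2026) give finite-horizon bounds for nonlinear models. On an infinite horizon, Wang and Zhang (2019) show that the standard mean-field policy is uniformly stabilizing only under a stability condition on the mean dynamics. That stable regime corresponds to relay depth zero. We know of no earlier result relating the order of the gap to the interconnection of the subpopulations.

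Decentralized stabilizability is described by fixed modes (Wang and Davison, 1973). Time-varying controllers can remove some of them by signaling through the plant (Kobayashi, Hanafusa and Yoshikawa, 1978; Anderson and Moore, 1981). Those that remain are the quotient fixed modes of Gong and Aldeen (1997). Our pulses use this signaling idea, and infinite relay depth is an obstruction of the quotient type. Finite relay depth measures what signaling costs when each controller is a population of noisy agents.

Nonlinear policies can beat linear ones in decentralized problems (Witsenhausen, 1968), even by an unbounded factor (Park and Sahai, 2012). To cover them, we compare the population with a smoothed system in relative entropy. This device comes from propagation of chaos (Lacker, 2018; Jabir, 2019). We combine it with a stopping argument, so that only the cost bound is needed and no regularity of the policy.

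### 1.2 Notation

We write $[L]=\{1,\dots,L\}$ and $\|x\|_Q^2=x^\top Qx$. For a sequence $h$, let $\|h\|_{[t]}^2=\sum_{s=0}^t\|h_s\|^2$. A superscript $l$ selects the block of rows belonging to subpopulation $l$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the system matrices, and $n$ is taken sufficiently large. A matrix $\Lambda$ is *power bounded* if $\sup_{t\ge0}\|\Lambda^t\|<\infty$.

## 2 Background

### 2.1 Hierarchical Linear Quadratic Regulator

Agent $i\in[n]$ of subpopulation $l\in[L]$ has state $x^{l,i}_t$ and action $u^{l,i}_t$. A bar denotes the stacked subpopulation means. A tilde denotes the deviation from the mean, as in $\tilde x^{l,i}_t=x^{l,i}_t-\bar x^l_t$. Partial exchangeability leads to the following dynamics and cost (Luo et al., 2019, Lemma 1 and Proposition 1):

$$x^{l,i}_{t+1}=A_lx^{l,i}_t+B_lu^{l,i}_t+\breve A_l\bar x_t+\breve B_l\bar u_t+w^{l,i}_t,$$

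$$c_t=\sum_{l,i}\big(\|\tilde x^{l,i}_t\|_{Q_l}^2+\|\tilde u^{l,i}_t\|_{R_l}^2\big)+n\big(\|\bar x_t\|_{\bar Q}^2+\|\bar u_t\|_{\bar R}^2\big).$$

The matrices stay fixed as $n$ grows. The initial state is zero and the noises are independent $N(0,I)$. Other positive definite covariances for the subpopulations reduce to this by a change of coordinates.

Let $d=\dim\bar x_t$. Let $\breve A$ and $\breve B$ stack the $\breve A_l$ and $\breve B_l$, and put
$$\bar A=\operatorname{diag}(A_l)+\breve A,\qquad \bar B=\operatorname{diag}(B_l)+\breve B.$$
The $l$-th block of columns of $\bar B$ is $\bar B_l$. We make the following assumption throughout.

**Assumption 1.** The matrices $Q_l,R_l,\bar Q,\bar R$ are positive definite, and the pairs $(A_l,B_l)$ and $(\bar A,\bar B)$ are stabilizable.

### 2.2 The Optimum under Mean-Field Sharing

The cost of a policy is $C(\pi)=\limsup_T T^{-1}\sum_{t<T}\mathbb E c_t$. Let $P_l$ and $K_l$ be the Riccati solution and optimal gain for $(A_l,B_l,Q_l,R_l)$. Define $\bar P$ and $\bar K$ likewise for $(\bar A,\bar B,\bar Q,\bar R)$. The policy $u^{l,i}_t=-K_l\tilde x^{l,i}_t-(\bar K\bar x_t)^l$ is optimal among all centralized policies (Arabneydi and Mahajan, 2016). Its cost is
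$$C^*=(n-1)\sum_l\operatorname{tr}P_l+\operatorname{tr}\bar P .$$

## 3 Hierarchical Control without Mean-Field Sharing

### 3.1 Local Policies and the Aggregate System

**Definition 1 (Local policy).** A policy is *local* if each $u^{l,i}_t$ is a measurable function of $x^{l,i}_0,\dots,x^{l,i}_t$ and of a common random seed independent of the noise. The function may depend on $l,i,t,n$ and the model. We set
$$\Delta_n=\inf_{\pi\text{ local}}C(\pi)-C^*\ \ge 0 .$$

Each agent knows its excess action $v$ and its observation $y$, defined by
$$v^{l,i}_t=u^{l,i}_t+K_lx^{l,i}_t,\qquad y^{l,i}_t=x^{l,i}_{t+1}-A_lx^{l,i}_t-B_lu^{l,i}_t .$$
By induction on $t$, a policy is local exactly when $v^{l,i}_t$ is a function of $(y^{l,i}_s)_{s<t}$ and the seed.

Define the rescaled means $(z_t,a_t,\xi_t,\omega_t)=\sqrt n\,(\bar x_t,\bar v_t,\bar y_t,\bar w_t)$. With $K=\operatorname{diag}(K_l)$, let
$$\Lambda=\bar A-\bar BK,\qquad G=\breve A-\breve BK,\qquad \Lambda_l=A_l-B_lK_l .$$
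Each $\Lambda_l$ is stable, but $\Lambda$ need not be. Averaging the dynamics gives the *aggregate system*
$$z_{t+1}=\Lambda z_t+\bar Ba_t+\omega_t,\qquad \xi_t=Gz_t+\breve Ba_t+\omega_t, \tag{1}$$
where the $\omega_t$ are independent $N(0,I)$ and independent of $\tilde w$. We also have
$$y^{l,i}_t=\xi^l_t/\sqrt n+\tilde w^{l,i}_t,\qquad z^l_{t+1}=\Lambda_lz^l_t+B_la^l_t+\xi^l_t. \tag{2}$$

### 3.2 Relay Depth

Draw an edge $l\to l'$ if $(\Lambda^t\bar B_l)^{l'}\ne0$ for some $t\ge0$. For $S\subseteq[L]$, let $S^{(j)}$ be the set of endpoints of paths that start in $S$ and have at most $j$ vertices. Thus $S^{(0)}=\emptyset$ and $S^{(1)}=S$.

Suppose that $\Lambda$ is power bounded. Let $\Pi$ be its spectral projector for the eigenvalues of modulus one. Let $\mathcal P$ be the range of $\Pi$, and let $J=\Lambda|_{\mathcal P}$. Then $\Pi$ is a real polynomial in $\Lambda$, the powers $J^t$ are bounded over $t\in\mathbb Z$, and $\Lambda^t(I-\Pi)$ decays geometrically. Define the $J$-invariant subspaces
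$$U_l=\sum_{t\ge0}\operatorname{range}(\Lambda^t\Pi\bar B_l),\qquad N_l=\{p\in\mathcal P:(J^tp)^l=0\text{ for all }t\ge0\}.$$
Subpopulation $l$ can move the directions in $U_l$ and cannot see those in $N_l$.

**Definition 2 (Relay depth).** A set $S\subseteq[L]$ is a *$j$-cut* if
$$\sum_{l\in S^{(j)}}U_l\ \subsetneq\ \bigcap_{l\notin S}N_l .$$
An empty sum is $\{0\}$ and an empty intersection is $\mathcal P$. The *relay depth* $\ell$ is the least $j\ge0$ for which there is no $j$-cut, or $\infty$ if there is no such $j$.

Since $S^{(j)}=S^{(L)}$ for $j\ge L$, we have $\ell\in\{0,\dots,L,\infty\}$. The depth is zero exactly when $\Lambda$ is stable.

**Example 1 (Rings).** Given integers $q_1,\dots,q_L\ge0$, take scalar actions, the cost $\sum_{l,i}(\|x^{l,i}_t\|^2+|u^{l,i}_t|^2)$, and the dynamics
$$x^{l,i}_{t+1}=M_l\bar x^l_t+e\,\bar u^{l-1}_t+w^{l,i}_t,\qquad \bar u^0:=\bar u^L.$$
Here $M_l$ is the upper Jordan block of size $q_l$ with eigenvalue $1$, and $e$ is the last basis vector. If $q_l=0$, we take the scalars $M_l=0$ and $e=1$. Assumption 1 holds, $A_l=B_l=K_l=0$, and $\Lambda=\operatorname{diag}(M_l)$.

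Suppose that every $q_l$ is $0$ or $1$, and call $l$ an integrator if $q_l=1$. If there is an integrator, the relay depth is the largest cyclic spacing between consecutive integrators. Indeed, for smaller $j$ the set of all integrators is a $j$-cut. For $j$ at least this spacing, the inclusion in Definition 2 forces $S$ to contain all integrators or none, and the inclusion is then not strict.

## 4 Main Results

We state the theorems in §4.1 and the supporting lemmas in §4.2. The theorems are proved in §§4.3–4.5.

### 4.1 Exponents of the Optimality Gap

**Theorem 1 (Discrete series).** *Let $\Lambda$ be power bounded, with relay depth $\ell$. If $\ell=\infty$, then $\Delta_n=\infty$. Otherwise*
$$1+\Delta_n\asymp n^{\ell/(2\ell+2)} .$$

The ring $(1,0,\dots,0)$ has depth $L$, so every positive term of the series occurs. Additional marginal modes can lower the gap, because they act as repeaters. For instance, the rings $(1,0,0,0)$, $(1,0,1,0)$ and $(1,1,1,1)$ have exponents $2/5$, $1/3$ and $1/4$.

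**Theorem 2 (Forbidden rates).** *Every system satisfies one of*
$$\Delta_n\lesssim1,\qquad \Delta_n\asymp n^{1/4},\qquad \Delta_n\asymp n^{1/3},\qquad \Delta_n\gtrsim n^{3/8}.$$

**Theorem 3 (All rational exponents).** *For every rational $\alpha\in[1/2,1)$ there is a ring with $\Delta_n\asymp n^\alpha$.*

All upper bounds use periodic linear policies that are identical within each subpopulation. These policies use knowledge of the model. We do not classify the systems that are not power bounded. In particular, we leave open whether further exponents occur in $(3/8,1/2)$ and whether an exponent can be irrational.

### 4.2 Reduction to the Aggregate System

Let $V_t=\|z_t\|^2+\sum_{l,i}\|v^{l,i}_t\|^2$. The first lemma shows that a population can implement any linear filter, at a price of $n$ times its squared Frobenius norm.

**Lemma 1 (Cost).** *Every local policy satisfies $\liminf_T T^{-1}\sum_{t<T}\mathbb EV_t\lesssim 1+C(\pi)-C^*$. Moreover, for any linear rule $a^l_t=\sum_{s<t}F^l_{t,s}\xi^l_s$ in (1),*
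$$\Delta_n\lesssim\limsup_{T}\frac1T\sum_{t<T}\Big(\mathbb E\|z_t\|^2+\mathbb E\|a_t\|^2+n\sum_{l,s}\|F^l_{t,s}\|_{\rm F}^2\Big). \tag{3}$$

The second lemma is the converse. Under any local policy of low cost, each subpopulation responds to a perturbation with small gain.

**Lemma 2 (Response).** *There are constants $c_0,c_1>0$ with the following property. Let $\tau\ge1$ be an integer, and suppose that*
$$Z:=\sqrt{(1+\Delta_n)\tau}\le c_0\sqrt n.$$
*Put $\epsilon=c_1Z/\sqrt n$. For $0\le t<\tau$, let $\eta_t$ be a measurable function of $(k_0,\dots,k_t)$, with $\sum_t\|\eta_t\|^2\le1$ for every sequence $k$. Then there are deterministic sequences $(h_t,k_t)_{t\le\tau}$ such that*
$$h_0=0,\qquad h_{t+1}=\Lambda h_t+\bar Bk_t+\eta_t(k_0,\dots,k_t),$$
$$\|h\|_{[\tau]}\le c_1Z,\qquad \|k^l\|_{[t]}\le\epsilon\|h^l\|_{[t]}\quad\text{for all }l\in[L],\ t\le\tau. \tag{4}$$

The third lemma sends a number along an edge and leaves no trace in the state.

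**Lemma 3 (Pulse).** *Let $l\to l'$ with $l\ne l'$. There are an input $(\psi_t)_{0\le t\le2d}$ and a linear functional of $(\xi^{l'}_t)_{0\le t\le2d}$ with the following property. Suppose that $\omega=0$, that $a^l=r\psi$ for a scalar $r$, and that all other inputs vanish. Then, for every $z_0$, the functional equals $r$ and $z_{2d+1}=\Lambda^{2d+1}z_0$.*

Our policies run in *rounds*. A round is a fixed finite list of operations, performed one after another, with all unspecified inputs equal to zero. A *register* of subpopulation $l$ is a linear functional of its observations $\xi^l$ so far in the round. Its *weight* is the Euclidean norm of its coefficients. Playing the input $r\psi$, where $r$ is a register of weight $\nu$, adds $n\nu^2\|\psi\|^2$ to the sum of the last terms in (3).

We write $X\approx Y$ if $X-Y$ is a linear function of the noise $\omega$ of the current round and $\mathbb E\|X-Y\|^2\lesssim1$. By Lemma 3, for any $g\ge1$, playing $gr\psi$ gives $l'$ a register $\approx r$ of weight $O(1/g)$. We call this a *pulse of size $g$*.

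### 4.3 Proof of Theorem 1

If $\ell=0$, take $a=0$ in (3). For $1\le\ell<\infty$, set $\tau=\lceil n^{\ell/(2\ell+2)}\rceil$. Step 1 proves the lower bound, Steps 2–4 prove the upper bound, and Step 5 treats $\ell=\infty$.

**Step 1: lower bound.** Let $S$ be an $(\ell-1)$-cut, and let $U=\sum_{l\in S^{(\ell-1)}}U_l$. Choose $p\in\big(\bigcap_{l\notin S}N_l\big)\setminus U$ with $\sup_t\|J^tp\|\le1/2$. Choose a linear functional $\phi$ on $\mathcal P$ with $\phi(U)=0$ and $\phi(p)=1$.

Suppose that $Z\le\delta\tau$ for a small constant $\delta$. Apply Lemma 2 with
$$\eta_t=\tau^{-1/2}J^{t+1}p-\beta_t\mathbf 1\{\|\beta\|_{[t]}\le1/2\},\qquad \beta_t=\sum_{l\notin S^{(\ell-1)}}\bar B_lk^l_t .$$
Each of the two terms has norm at most $1/2$ as a sequence, so this rule is admissible.

We show by induction that $\|\beta\|_{[t]}\le1/2$ for all $t\le\tau$. If this holds before time $t$, then for all $t'\le t$,
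$$h_{t'}=t'\tau^{-1/2}J^{t'}p+\sum_{s<t'}\ \sum_{l\in S^{(\ell-1)}}\Lambda^{t'-1-s}\bar B_lk^l_s. \tag{5}$$
Fix $l'\notin S$. Block $l'$ of the first term vanishes. For $l\in S^{(\ell-1)}$ we have $U_l\subseteq N_{l'}$, so
$$(\Lambda^s\bar B_l)^{l'}=(\Lambda^s(I-\Pi)\bar B_l)^{l'}.$$
This kernel is summable, and it vanishes unless $l\to l'$. Young's inequality and (4) give
$$\|k^{l'}\|_{[t]}\lesssim\epsilon\max_{l\to l'}\|k^l\|_{[t]} .$$

Let $\mu_j=\max_{l\notin S^{(j)}}\|k^l\|_{[t]}$, with empty maxima equal to zero. By (4), $\mu_0\lesssim\epsilon Z$. If $l'\notin S^{(j)}$ and $l\to l'$, then $l\notin S^{(j-1)}$. Hence $\mu_j\lesssim\epsilon\mu_{j-1}$ for $j\ge1$, and
$$\|\beta\|_{[t]}\lesssim\mu_{\ell-1}\lesssim Z^{\ell+1}n^{-\ell/2}\lesssim\delta^{\ell+1}.$$
For small $\delta$ this closes the induction.

Thus (5) holds up to time $\tau$, and $\phi(J^{-t}\Pi h_t)=t/\sqrt\tau$. It follows that $\|h\|_{[\tau]}\gtrsim\tau$, which contradicts (4) for small $\delta$. Therefore $Z>\delta\tau$, that is, $1+\Delta_n>\delta^2\tau$.

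**Step 2: reading and writing.** Rounds will have length $\asymp\tau$. Count $t$ from the start of the round, and put $\zeta_t=\tau^{-1/2}J^{-t}\Pi z_t$. Without input, $\zeta$ is constant up to $\approx$ over a round. The following two operations each use $\tau$ blocks of $d$ steps.

*Read.* If a linear functional $\phi$ vanishes on $N_l$, then $l$ can form a register $\approx\phi(\zeta)$ of weight $O(1/\tau)$.

To see this, let $O_l$ be the unobservable subspace of $(\Lambda,G^l)$. It is $\Lambda$-invariant, so $\Pi O_l=O_l\cap\mathcal P$. For $p$ in this space, (2) gives $(J^{t+1}p)^l=\Lambda_l(J^tp)^l$, so $(J^tp)^l\to0$. A trigonometric polynomial in $t$ that tends to zero vanishes identically, so $p\in N_l$.

Hence $z\mapsto\phi(J^{-t}\Pi z)$ vanishes on $O_l$. It is therefore a linear function of $(G^l\Lambda^jz)_{j<d}$, with coefficients bounded uniformly in $t$. The block starting at time $t$ thus yields $\sqrt\tau\,\phi(\zeta_t)$ plus noise of bounded variance. Sum over the $\tau$ blocks and multiply by $\tau^{-3/2}$.

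*Write.* If $l$ holds a register $r$ and $u\in U_l$, then $l$ can add $ru$ to $\zeta$ with an input $r\psi$ satisfying $\|\psi\|\lesssim1$.

Indeed, $U_l$ lies in the reachable subspace of $(\Lambda,\bar B_l)$. In the block ending at time $t$, add $r\tau^{-1/2}J^tu$ to $z_t$. This takes an input of norm $O(|r|\tau^{-1/2})$ in each of the $\tau$ blocks.

**Step 3: relaying.** Put $\theta=\tau^{-1/\ell}$, so that $n\theta^2\le\tau^2$. Call a register *fresh* if its weight is $O(1/\tau)$.

Suppose that $l$ holds a fresh register $r$ and $l'\in\{l\}^{(\ell)}$. Take a simple path $l=l_1\to\dots\to l_j=l'$ with $j\le\ell$. Let $l_i$ forward the number by a pulse of size $\theta^i\tau\ge1$. The register at $l_i$ has weight $O(\theta^{1-i}/\tau)$, so each pulse has Frobenius norm $O(\theta)$. The register at $l'$ has weight $O(\theta^{1-\ell}/\tau)=O(\theta)$. A write by $l'$ therefore also has Frobenius norm $O(\theta)$.

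Write $l\Rightarrow l''$ if $U_{l'}\not\subseteq N_{l''}$ for some $l'\in\{l\}^{(\ell)}$. In this case $l''$ can obtain a fresh copy of $r$. Choose $u\in U_{l'}$ and a functional $\phi$ vanishing on $N_{l''}$ with $\phi(u)=1$. Relay $r$ to $l'$. Then $l''$ reads $\phi(\zeta)$, $l'$ writes $ru$, $l''$ reads again, and $l'$ undoes its write. The difference of the two readings is fresh and $\approx r$.

**Step 4: resetting.** Fix a nonzero $p\in\mathcal P$. Let $S$ be the closure of $\{l:p\notin N_l\}$ under $\Rightarrow$. By construction, both $\sum_{l\in S^{(\ell)}}U_l$ and $p$ lie in $\bigcap_{l\notin S}N_l$. Since $S$ is not an $\ell$-cut, the two spaces are equal. Thus
$$p=\sum_{l'\in S^{(\ell)}}u_{l'},\qquad u_{l'}\in U_{l'} .$$

By Step 3, each such $l'$ can receive a number from some $l$ with $p\notin N_l$. Choose $\phi_{l'}$ vanishing on that $N_l$, with $\phi_{l'}(p)=1$. First read all the numbers $\phi_{l'}(\zeta)$, then deliver them, and then let each $l'$ write $-\phi_{l'}(\zeta)u_{l'}$. Up to $\approx$, this applies to $\zeta$ the linear map $I-\sum_{l'}u_{l'}\phi_{l'}$, which kills $p$.

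Repeat the construction, each time choosing $p$ in the range of the product of the earlier maps. The rank drops each time, so the product is zero after at most $d$ repetitions. This list of operations does not depend on $n$, and it forms one round.

Every round ends with $\zeta\approx0$, whatever its initial state. Hence all registers, and $\zeta_t$ outside the pulses, have bounded second moments. Each pulse lasts $O(1)$ steps and has size at most $\tau$. So the sum of $\mathbb E\|\Pi z_t\|^2+\mathbb E\|a_t\|^2$ over a round is $O(\tau^2)$.

The remainder $(I-\Pi)z$ is a stable filter of $a$ and $\omega$, so its time-averaged second moment is $O(\tau)$. The Frobenius terms contribute $O(n\theta^2)=O(\tau^2)$ per round. By (3), $\Delta_n\lesssim\tau$.

**Step 5: infinite depth.** Let $S$ be an $L$-cut. Choose $p$ and $\phi$ as in Step 1, with $U=\sum_{l\in S^{(L)}}U_l$. Fix any local policy, its seed and $\tilde w$. For $s<t$, replace $\omega_s$ by $\omega_s+\lambda J^{s+1}p$, where $\lambda\in\mathbb R$.

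No edge leaves $S^{(L)}$, and $p\in N_l$ for $l\notin S^{(L)}$. By induction on time, all states and actions outside $S^{(L)}$ are unchanged. Therefore $\phi(J^{-t}\Pi z_t)$ increases by exactly $\lambda t$.

The direction of the shift has norm $O(\sqrt t)$. Conditionally on the noise orthogonal to it, $\phi(J^{-t}\Pi z_t)$ is thus Gaussian with variance $\gtrsim t$. So $\mathbb E\|z_t\|^2\gtrsim t$ and $C(\pi)=\infty$. ∎

**Remark 1.** Suppose that $\ell<\infty$ and that each agent sees the mean of its own subpopulation. The agents of $l$ can then compute $\xi^l$ from (2) and all play $v^{l,i}=a^l/\sqrt n$. The Frobenius term in (3) disappears, and the construction with $\tau=1$ gives a bounded gap. Sharing means within subpopulations therefore removes the whole polynomial loss in Theorem 1.

### 4.4 Proof of Theorem 2

If $\Lambda$ is power bounded, apply Theorem 1. Otherwise let $\tau=\lceil n^{1/8}\rceil$. We claim that some real sequence $\eta^0$ of norm at most $1/2$ has a response $h^0_t=\sum_{s<t}\Lambda^{t-1-s}\eta^0_s$ with $\|h^0\|_{[\tau]}\gtrsim\tau^2$.

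If $\Lambda$ has spectral radius above one, a single impulse suffices. If not, there are $|\lambda|=1$ and independent complex vectors $p_1,p_2$ with $\Lambda p_1=\lambda p_1$ and $\Lambda p_2=\lambda(p_2+p_1)$. The input $\tau^{-1/2}\lambda^{s+1}p_2$ has response
$$\tau^{-1/2}\lambda^t\Big(tp_2+\tbinom t2p_1\Big).$$
A constant multiple of its real or imaginary part proves the claim.

Suppose that $Z\le\delta n^{1/4}$. Apply Lemma 2 with $\eta_t=\eta^0_t-\bar Bk_t\mathbf 1\{\|\bar Bk\|_{[t]}\le1/2\}$. By (4),
$$\|k\|_{[\tau]}\lesssim Z^2/\sqrt n\le\delta^2.$$
For small $\delta$ the indicator always equals one, so $h=h^0$. Then $n^{1/4}\lesssim\|h\|_{[\tau]}\lesssim\delta n^{1/4}$, which is false for small $\delta$. Hence $(1+\Delta_n)\tau\gtrsim n^{1/2}$, and $\Delta_n\gtrsim n^{3/8}$. ∎

### 4.5 Proof of Theorem 3

**The ring.** The intervals $\big[\frac{2m-1}{2m+2},\frac{2m-1}{2m}\big)$ with $m\ge2$ cover $[1/2,1)$. We can therefore write
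$$\alpha=\frac{2m-1}{2(m+\gamma)},\qquad m\ge2,\quad \gamma\in\mathbb Q\cap(0,1].$$
Choose $L$ such that $L\gamma$ is an integer at least $m$. Let
$$\kappa_l=\max\{m,\lceil l\gamma\rceil\},\qquad q_1=m,\qquad q_l=\kappa_l-\kappa_{l-1}\in\{0,1\}\quad(l\ge2).$$
Then $\sum_lq_l=L\gamma$. For example, $\alpha=6/11$ gives the ring $(2,0,1,0)$.

Put $\tau=\lceil n^{1/(2m+2\gamma)}\rceil$. Then $\sqrt n\asymp\tau^{m+\gamma}$ and $n^\alpha\asymp\tau^{2m-1}$.

**Lower bound.** Suppose that $Z\le\delta\tau^m$, so that $\epsilon\lesssim\delta\tau^{-\gamma}$. Apply Lemma 2 with $\eta_t$ equal to $\tau^{-1/2}e$ in block $1$ and zero elsewhere.

Since $\sum_{s<\tau}\|M_l^se\|\lesssim\tau^{q_l}$, we have $\|h^l\|_{[\tau]}\lesssim\tau^{q_l}\|k^{l-1}\|_{[\tau]}$ for $l\ge2$. Combining this with (4) around the ring gives
$$\|k^L\|_{[\tau]}\lesssim\epsilon^L\tau^{L\gamma-m}Z\lesssim\delta^{L+1}.$$
The first coordinate of the response to $\eta$ alone is $\tau^{-1/2}\binom tm$. Hence $\|h^1\|_{[\tau]}\ge(c-O(\delta^{L+1}))\tau^m$ for a constant $c>0$. For small $\delta$ this contradicts (4). So $1+\Delta_n\gtrsim\tau^{2m-1}$.

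**Upper bound.** In a ring, $\xi^l_t=z^l_{t+1}$. Put $g_l=\tau^{\kappa_l-l\gamma}$. Since $1+\gamma\le m$, we have
$$1\le g_l\le\tau^{m-\gamma}=g_1,\qquad g_L=1,\qquad g_l\tau^\gamma=g_{l-1}\tau^{q_l}\quad(l\ge2). \tag{6}$$
Subpopulation $l$ will hold registers of weight $O(\tau^{-\gamma}/g_l)$ and use inputs with $\|\psi\|\lesssim g_l$. Each operation then has Frobenius norm $O(\tau^{-\gamma})$.

Let $\zeta\in\mathbb R^m$ have coordinates $\zeta_j=\tau^{j-m-1/2}z^1_j$, and put $H=I+(M_1-I)/\tau$. Then
$$\zeta_{t+1}=H\zeta_t+\tau^{-1/2}e\,a^L_t+\text{noise of variance }O(1/\tau).$$
Uniformly for $t=O(\tau)$, we have $H^t-\exp((M_1-I)t/\tau)\to0$. Let $e_1$ be the first basis vector. The two Gramians
$$\frac1\tau\sum_{t=1}^\tau(H^t)^\top e_1e_1^\top H^t,\qquad \frac1\tau\sum_{t=0}^{\tau-1}H^tee^\top(H^t)^\top$$
converge to the observability and controllability Gramians of an integrator chain. These limits are positive definite. A round has length $T_0\asymp\tau$ and consists of three parts.

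1. Subpopulation $1$ estimates $\zeta_0$ by least squares from $\tau$ samples of $z^1_1$. By the first Gramian, this gives $m$ registers that together are $\approx\zeta_0$, each of weight $O(\tau^{-m})$.

2. For $l=2,\dots,L$, subpopulation $l-1$ passes each register $r$ to $l$.
   - If $q_l=0$, it plays $g_{l-1}r$ once. The receiver divides its next state by $g_{l-1}$.
   - If $q_l=1$, it waits $\tau$ steps, plays $g_{l-1}r/\sqrt\tau$ for $\tau$ steps, and plays the negative of this for $\tau$ steps. This adds to $z^l$ a triangular bump of mean $g_{l-1}r\sqrt\tau/2$. The receiver subtracts its average over the waiting period from its average over the bump, and multiplies by $2/(g_{l-1}\sqrt\tau)$.

   In both cases the error has variance $O(g_{l-1}^{-2})=O(1)$. By (6), the new register has weight $O(\tau^{-q_l}/g_{l-1})=O(\tau^{-\gamma}/g_l)$. The signal added to $z^l$ has norm $O(g_{l-1}\tau^{q_l}|r|)=O(\tau^m|r|)$.

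3. In the last $\tau$ steps, subpopulation $L$ adds to $\zeta$ its estimate of $-H^{T_0}\zeta_0$, using the input of least norm. By the second Gramian, $\|\psi\|\lesssim1=g_L$ for each register.

Every round ends with $\zeta\approx0$, so $\zeta$ and all registers have bounded second moments. Leave aside the random walks of the scalar integrators. The remaining terms of (3) total $O(\tau^{2m}+n\tau^{-2\gamma})=O(\tau^{2m})$ per round, which is $O(n^\alpha)$ per step.

The bumps leave no trace in those random walks, and the walks' starting values cancel in part 2. We reset them after every $\lceil\sqrt n/\tau\rceil$ rounds. Each scalar integrator $l$ records its state and sends it around the ring to $l-1$ by pulses of size $1$. Subpopulation $l-1$ then subtracts it.

A reset takes $O(1)$ steps, has Frobenius norm $O(1)$, and leaves each scalar integrator with bounded variance. By Lemma 3, it leaves no trace in block $1$. It costs $O(n)$ in (3) and occurs once every $\asymp\sqrt n$ steps. Between resets the random walks have variance $O(\sqrt n)$. Altogether,
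$$\Delta_n\lesssim n^\alpha+\sqrt n\lesssim n^\alpha.\qquad∎$$

## 5 Technical Proofs

### 5.1 Proof of Lemma 1

The deviations obey $\tilde x^{l,i}_{t+1}=A_l\tilde x^{l,i}_t+B_l\tilde u^{l,i}_t+\tilde w^{l,i}_t$. For a policy with finite second moments, completing the square with $P_l$ gives
$$\sum_{t<T}\mathbb Ec_t=T(C^*-\operatorname{tr}\bar P)+\sum_{t<T}\mathbb EW_t-\sum_{l,i}\mathbb E\|\tilde x^{l,i}_T\|^2_{P_l},$$
where
$$W_t=\sum_{l,i}\|\tilde v^{l,i}_t\|^2_{R_l+B_l^\top P_lB_l}+\|z_t\|^2_{\bar Q}+\|a_t-Kz_t\|_{\bar R}^2 .$$
Since $V_t=\|z_t\|^2+\|a_t\|^2+\sum_{l,i}\|\tilde v^{l,i}_t\|^2$, we have $W_t\asymp V_t$.

If $C(\pi)=\infty$, the first claim is trivial. Otherwise the terminal term is bounded along a subsequence, because $Q_l\succ0$, and the first claim follows.

For the second claim, let each agent play $v^{l,i}_t=\sum_sF^l_{t,s}y^{l,i}_s$. By (2), the means follow the prescribed rule, and
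$$\sum_i\mathbb E\|\tilde v^{l,i}_t\|^2=(n-1)\sum_s\|F^l_{t,s}\|_{\rm F}^2.$$
Dropping the terminal term gives (3). ∎

### 5.2 Proof of Lemma 2

We use Gebelein's (1941) inequality. If $X$ and $Y$ are jointly Gaussian standard vectors with cross-covariance $\rho I$, then square-integrable functions of $X$ and of $Y$ have correlation at most $|\rho|$ in absolute value.

After normalization, $\tilde w^{l,i}$ and $\tilde w^{l,j}$ have $|\rho|=1/(n-1)$ for $i\ne j$. Different subpopulations are independent. Hence, for any square-integrable functions $f_{l,i}$,
$$\operatorname{Var}\sum_{l,i}f_{l,i}(\tilde w^{l,i})\le2\sum_{l,i}\operatorname{Var}f_{l,i}(\tilde w^{l,i}). \tag{7}$$

**Step 1: a window of low cost.** Take a local policy with $C(\pi)-C^*\le\Delta_n+1$. By Lemma 1, some window of $\tau+1$ consecutive times has $\mathbb E\sum V_t\lesssim Z^2$. Fix values of the seed and the earlier noises for which the conditional expectation obeys the same bound. Renumber the window as $0,\dots,\tau$. Now $z_0$ is deterministic, and
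$$v^{l,i}_t=f^{l,i}_t(y^{l,i}_0,\dots,y^{l,i}_{t-1})$$
for deterministic functions $f^{l,i}_t$.

Let $b$ be a large constant multiple of $Z$. By Markov's inequality, $\sum_{t\le\tau}V_t\le b^2$ with probability at least $0.99$. Modify each agent so that it plays $v=0$ from the first time its cumulative sum of $\|v_t\|^2$ would exceed $b^2$. Nothing changes on the event just described. We may therefore also assume that $\|f^{l,i}\|_{[\tau]}\le b$ identically.

**Step 2: the smoothed system.** Use $(\xi_t,\tilde w_t)_{t<\tau}$ as coordinates on the sample space. By (2), the variables $v_t,a_t,z_t$ are functions of the coordinates before time $t$. For a fixed path $\xi$, define
$$a^{\circ,l}_t(\xi)=\frac1{\sqrt n}\sum_i\mathbb E_{\tilde w}f^{l,i}_t\Big(\frac{\xi^l}{\sqrt n}+\tilde w^{l,i}\Big),$$
$$\mathcal E_t(\xi)=\sum_{l,i}\mathbb E_{\tilde w}\Big\|f^{l,i}\Big(\frac{\xi^l}{\sqrt n}+\tilde w^{l,i}\Big)\Big\|_{[t]}^2 .$$
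Both depend only on $(\xi_s)_{s<t}$. Define $z^\circ$ by the recursion in (2), with $a^\circ$ in place of $a$ and $z^\circ_0=z_0$.

Under the true law $\mathbb P$, given the past, $\xi_t\sim N(Gz_t+\breve Ba_t,I)$ independently of $\tilde w_t$. Let $\mathbb P^\circ$ be the law obtained by replacing this mean by $Gz^\circ_t+\breve Ba^\circ_t$. Under $\mathbb P^\circ$, the whole path $\xi$ is independent of $\tilde w$, and $(z^\circ,a^\circ,\xi)$ solves (1).

**Step 3: comparison of the two laws.** Let $\sigma$ be the first $t\le\tau$ with $\mathcal E_t>800b^2$, or $\tau$ if there is none. Conditioning on $\xi$ and applying (7) to each coordinate gives
$$\mathbb E^\circ\sum_{t<\sigma}\|a_t-a^\circ_t\|^2\le1600\,b^2/n .$$
By (2), $z-z^\circ$ is a stable, strictly causal filter of $a-a^\circ$. Hence
$$\mathbb E^\circ\|z-z^\circ\|^2_{[\sigma]}\lesssim b^2/n. \tag{8}$$

The event $\{\sigma\le t\}$ is determined before time $t$. By the chain rule, the relative entropy of $\mathbb P^\circ$ with respect to $\mathbb P$, restricted to the coordinates before $\sigma$, equals
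$$\frac12\,\mathbb E^\circ\sum_{t<\sigma}\|G(z_t-z_t^\circ)+\breve B(a_t-a_t^\circ)\|^2\lesssim b^2/n\lesssim c_0^2 .$$
For small $c_0$, Pinsker's inequality yields
$$\mathbb P^\circ\Big(\sum_{t\le\sigma}V_t\le b^2\Big)\ge0.98. \tag{9}$$

Let $X=\sum_{l,i}\|v^{l,i}\|^2_{[\sigma]}$. Under $\mathbb P^\circ$ and given $\xi$, its mean is $\mathcal E_\sigma$. Each summand lies in $[0,b^2]$, so (7) bounds its variance by $2b^2\mathcal E_\sigma$. If $\mathcal E_\sigma>800b^2$, Chebyshev's inequality gives
$$\mathbb P^\circ(X\le b^2\mid\xi)\le8b^2/\mathcal E_\sigma\le0.01.$$

Combine this with (9). With $\mathbb P^\circ$-probability at least $0.97$, we have $\sigma=\tau$, $\mathcal E_\tau\le800b^2$ and $\|z\|_{[\tau]}\le b$. By (8), the event $\|z-z^\circ\|_{[\sigma]}>b$ has probability $O(1/n)$. This is $O(c_0^2)$, because $1\le Z\le c_0\sqrt n$. For small $c_0$, the set of paths
$$\mathcal G=\{\xi:\ \mathcal E_\tau(\xi)\le800b^2,\ \|z^\circ(\xi)\|_{[\tau]}\le2b\}$$
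therefore has $\mathbb P^\circ(\mathcal G)\ge0.9$.

**Step 4: small gain on $\mathcal G$.** For a vector-valued function $f$ and densities $\varphi,\varphi'$, the Cauchy–Schwarz inequality gives
$$\Big\|\int f(\varphi-\varphi')\Big\|^2\le2\int\|f\|^2(\varphi+\varphi')\cdot\int(\sqrt\varphi-\sqrt{\varphi'})^2 .$$
Take Gaussian densities with covariance $(1-1/n)I$ and means $\xi^l/\sqrt n$ and $\xi'^l/\sqrt n$, over the times before $t$. The last integral equals
$$2-2\exp\Big(-\frac{\|\xi^l-\xi'^l\|^2_{[t-1]}}{8(n-1)}\Big)\le\frac{\|\xi^l-\xi'^l\|^2_{[t-1]}}{2n}.$$
Apply this to each $(f^{l,i}_s)_{s\le t}$, and sum over $i$ using Cauchy–Schwarz. For $\xi,\xi'\in\mathcal G$, we obtain
$$\|a^{\circ,l}(\xi)-a^{\circ,l}(\xi')\|_{[t]}\le\frac{40b}{\sqrt n}\,\|\xi^l-\xi'^l\|_{[t-1]}. \tag{10}$$

**Step 5: shifting the noise.** Run two copies of the smoothed system. The first is driven by standard Gaussian noise $\omega$. The second is driven by $\omega'_t=\omega_t+\eta_t(k_0,\dots,k_t)$. Here $k$ and $h$ are the differences, second minus first, of the actions $a^\circ$ and the states $z^\circ$.

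Since $k_t$ depends only on $(\omega_s)_{s<t}$, the map $\omega\mapsto\omega'$ is well defined and can be inverted recursively. Given its past, $\omega'_t$ has law $N(\eta_t,I)$. The relative entropy of the law of $\omega'$ with respect to that of $\omega$ is thus at most $1/2$. By Pinsker's inequality, so is their total variation distance.

The two observation paths therefore lie in $\mathcal G$ with probabilities at least $0.9$ and $0.4$. Fix an outcome for which both do. Then $h$ satisfies the stated recursion and $\|h\|_{[\tau]}\le4b$. By (10) and (2),
$$\|k^l\|_{[t]}\lesssim\frac b{\sqrt n}\big(\|h^l\|_{[t]}+\|k^l\|_{[t]}\big).$$
For small $c_0$, the last term can be absorbed into the left side. This proves (4). ∎

### 5.3 Proof of Lemma 3

Let $\sum_{j=0}^d\chi_j\lambda^{d-j}$, with $\chi_0=1$, be the characteristic polynomial of $\Lambda$. Choose a vector $u$ such that $(\Lambda^t\bar B_lu)^{l'}\neq0$ for some $t$. Set $\psi_t=0$ for $t<d$, and $\psi_{d+j}=\chi_ju$ for $0\le j\le d$. By the Cayley–Hamilton theorem, this input contributes nothing to the state from time $2d+1$ on.

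Since $\chi_0=1$, the response of $z^{l'}$ to $\psi$ is nonzero. By (2), so is the response of $\xi^{l'}$, and that response is supported on $\{d,\dots,2d\}$.

A free response $(G^{l'}\Lambda^tz_0)_t$ that vanishes for $t<d$ vanishes identically, again by Cayley–Hamilton. So the response to $\psi$ lies outside the linear space of free responses on $\{0,\dots,2d\}$. Take a linear functional that vanishes on this space and equals one on the response to $\psi$. ∎
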